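\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=red, urlcolor=blue]{hyperref}

\newcommand{\np}{\mathsf{NP}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\iop}{\textsf{io-P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Verifier Trade-off Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kaptein's Verifier Trade-off Theorem states that lowering the verification time of a language from \(f(n)\) to \(g(n)\) costs \(\Omega(\log(f(n)/g(n)))\) extra certificate bits. We prove it by applying the assumed lower bound to a single verifier, which tries every short continuation of the certificate it is given. This yields the sharper bound \(\log_2(f(n)/g(n))-O(1)\) and avoids two unjustified steps of the original proof. We also explain two conditions that the printed statement leaves implicit: the two certificate bounds must differ, and their difference must be computable quickly enough.
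\end{abstract}

\begin{keyword}
Computational complexity \sep Certificate length \sep Limited nondeterminism \sep Exhaustive search.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Since the time hierarchy theorem \cite{HS}, complexity theory has asked how much a machine gains from a larger supply of a resource. For verifiers, one such resource is the length of the certificate. Exhaustive search shows that \(b\) certificate bits save at most a factor \(O(2^b)\) in time compared with having none.

Kaptein's Verifier Trade-off Theorem \cite[Theorem~4.1]{Kaptein} extends this comparison to two certificate bounds \(b_1(n)<b_2(n)\). Its hypotheses on a language \(L\) are:
\begin{itemize}
  \item With \(b_1(n)\) certificate bits, all verifiers for \(L\) take time \(\Omega(f(n))\).
  \item With \(b_2(n)\) certificate bits, some verifier for \(L\) takes time \(O(g(n))\).
\end{itemize}
Its conclusion is that the gap \(\Delta=b_2-b_1\) satisfies
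\[
  \Delta(n)=\Omega\left(\log\frac{f(n)}{g(n)}\right).
\]
The original proof tries to combine two verifiers into a deterministic solver. But the lower bound already applies to verifiers, so it is enough to shorten the certificate of the fast one. This observation gives the following.
\begin{itemize}
  \item \textbf{A One-Step Proof.} We define one machine and count its subroutine calls. No second verifier, minimal certificate or solver is involved.
  \item \textbf{An Explicit Bound.} We obtain \(\Delta(n)\ge\log_2(f(n)/g(n))-O(1)\) for all large \(n\), with no restriction on the growth of \(b_1\), \(b_2\), \(f\) or \(g\).
  \item \textbf{The Scope of the Statement.} The introduction of \cite{Kaptein} requires \(b_1<b_2\), and the proof there assumes that a machine can enumerate the strings of length \(\Delta(n)\) within the time allotted. We use the same two conditions. The formal statement in \cite{Kaptein} omits both. We show that it is false without the first, and false without the second unless every language in \(\np\) can be decided in polynomial time on infinitely many input lengths.
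\end{itemize}

Section~\ref{sec:related} describes earlier work and Section~\ref{sec:prelim} fixes the model. The theorem and its corollaries are proved in Section~\ref{sec:main}. Section~\ref{sec:examples} contains the two counterexamples, on which the proof does not depend, and Section~\ref{sec:comments} closes with comments.

\section{Related Work}
\label{sec:related}

Counting nondeterministic bits as a resource goes back to Kintala and Fischer \cite{KF}; see \cite{GLM} for a survey. Buss and Goldsmith \cite{BG} study joint bounds on guesses and time inside \(\p\), and Blanc, Koch, Strassle and Tan \cite{BKST} use time versus nondeterminism trade-offs in learning theory. Replacing some of the guessed bits by exhaustive search is folklore in this area, and we claim no credit for that idea. Our point is that one direct use of it proves the whole theorem.

The closest published argument that we know is the Translation Lemma of Salamon and Wehar \cite[Lemma~9]{SW1}. It says that if time \(t\) with \(w\) witness bits can be simulated in deterministic time \(t'\), then time \(t\) with \(w+w'\) bits can be simulated in time \(t'\) with \(w'\) bits. Combined with exhaustive search, it shortens witnesses just as we do. It is proved in a model where witness bits fill placeholders inside the input, and it passes through an intermediate language over the closure of a universe of inputs. Deducing Kaptein's theorem from it would also require a translation between the two models. Working directly on the certificate tape removes all of these steps.

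The proof in \cite{Kaptein} starts from a slow verifier \(V_1\) and a fast verifier \(V_2\). It fixes a minimal valid certificate \(w_1\) for \(V_1\), runs \(V_2\) on the extensions of \(w_1\), and treats the result as a solver with running time \(O(2^{\Delta}g)\). Two steps lack justification. The solver is given no way to find \(w_1\). Moreover, \(V_2\) need not accept any extension of \(w_1\): the certificates accepted by \(V_1\) might all begin with \(0\), and those accepted by \(V_2\) with \(1\). Indeed, if the construction worked in general, applying it to a polynomial-time verifier for \textsc{Sat} with \(\Delta=1\) would give \(\p=\np\). We keep the enumeration of extensions and need neither step.

\section{Preliminaries}
\label{sec:prelim}

We work in the model of \cite{Kaptein}: deterministic multi-tape Turing machines, with the instance and the certificate on separate read-only tapes.

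\subsection{Solvers and Verifiers}

\begin{definition}[Verifier]
A \emph{verifier} for \(L\subseteq\{0,1\}^*\) \emph{with \(b(n)\)-bit certificates} is a machine \(V\) such that:
\begin{itemize}
  \item if \(x\in L\), then \(V(x,w)=1\) for some binary string \(w\) with \(|w|\le b(|x|)\);
  \item if \(x\notin L\), then \(V(x,w)=0\) for every \(w\).
\end{itemize}
A \emph{solver} decides \(L\) without a certificate.
\end{definition}

\begin{definition}[Running Time]
\(T_V(n)\) is the largest number of steps that \(V\) takes on a pair \((x,w)\) with \(|x|=n\). All our arguments remain valid if the maximum is restricted to \(|w|\le b(n)\).
\end{definition}

\subsection{Notation}

Logarithms are to base \(2\), the empty string is \(\varepsilon\), and \(ud\) is the concatenation of \(u\) and \(d\). As in \cite{Kaptein}, both \(O\) and \(\Omega\) refer to all sufficiently large \(n\), and the time bounds \(f,g\ge1\) are time-constructible. Certificate bounds take nonnegative integer values.

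\subsection{Language-Level Time Bounds}

A lower bound for \(L\) with \(b(n)\)-bit certificates is a bound obeyed by every such verifier, with a constant that may depend on the verifier. An upper bound needs only one verifier. To compare two certificate bounds \(b_1\le b_2\), a machine must know their difference.

\begin{definition}[Constructible Gap]
Given the time bound \(g\), the gap \(\Delta=b_2-b_1\) is \emph{constructible} if, on inputs of length \(n\), a machine can mark \(\Delta(n)\) tape cells in \(O(2^{\Delta(n)}g(n))\) steps.
\end{definition}

The proof in \cite{Kaptein} uses this tacitly when it loops over \(\{0,1\}^{\Delta(n)}\) in that total time. It follows from the usual convention that witness bounds are computable within the time bound (see, e.g., \cite[Section~6]{SW2}). Neither \(b_1\) nor \(b_2\) needs to be computable by itself.

\subsection{The Cost of Exhaustive Search}
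\label{sec:search}

Given \(x\), \(u\) and \(k\) marked cells, running \(V(x,ud)\) for all \(|d|\le k\) takes \(O(2^kT_V(n))\) steps. For completeness, here is the routine accounting. The strings \(d\) form a binary tree with fewer than \(2^{k+1}\) nodes, where \(d\) has children \(0d\) and \(1d\). Traverse it depth first, keeping \(d\) as a stack in the marked cells, at constant cost per edge. At each node simulate \(V\), reading \(u\) from the certificate tape and \(d\) from the stack, so that nothing is copied. Erasing the work tapes and returning the heads takes time proportional to the run just completed.

\section{The Verifier Trade-Off}
\label{sec:main}

\begin{theorem}[Verifier Trade-off Theorem]
\label{thm:main}
Let \(L\) be a language, and let \(b_1\le b_2\) have constructible gap \(\Delta=b_2-b_1\). Suppose that:
\begin{enumerate}
  \item every verifier for \(L\) with \(b_1(n)\)-bit certificates takes time \(\Omega(f(n))\);
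  \item some verifier \(V\) for \(L\) with \(b_2(n)\)-bit certificates takes time \(O(g(n))\).
\end{enumerate}
Then there is a constant \(K\ge0\) such that, for all large \(n\),
\begin{equation}
\label{eq:main}
  \Delta(n)\ \ge\ \log\frac{f(n)}{g(n)}-K.
\end{equation}
In particular, \(\Delta(n)=\Omega(\log(f(n)/g(n)))\) whenever \(b_1(n)<b_2(n)\) for all large \(n\).
\end{theorem}

\begin{proof}
On inputs \(x\) of length \(n\), let \(U\) compute
\[
  U(x,u)=\bigvee_{|d|\le\Delta(n)}V(x,ud).
\]
If \(x\notin L\), every term is \(0\). If \(x\in L\), then \(V\) accepts a certificate of length at most \(b_1(n)+\Delta(n)\), and this splits as \(ud\) with \(|u|\le b_1(n)\) and \(|d|\le\Delta(n)\). So \(U\) is a verifier for \(L\) with \(b_1(n)\)-bit certificates. It makes fewer than \(2^{\Delta(n)+1}\) calls to \(V\) (Section~\ref{sec:search}), so the two hypotheses give
\[
  f(n)=O\bigl(T_U(n)\bigr)=O\bigl(2^{\Delta(n)}g(n)\bigr).
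\]
Taking logarithms gives \eqref{eq:main}. When \(\Delta(n)\ge1\), it follows that \(\log(f(n)/g(n))\le(K+1)\Delta(n)\).
\end{proof}

\begin{remark}[No Case Is Lost]
The formal statement in \cite{Kaptein} assumes \(b_1\le b_2\) and \(f\ge cg\) for a constant \(c>1\). Then \(\log(f/g)\ge\log c>0\), so its conclusion can hold only if \(b_1(n)<b_2(n)\) for all large \(n\). The strict inequality therefore excludes only cases in which the conclusion is false. If \(f/g\to\infty\), it need not be assumed at all, because it follows from \eqref{eq:main}.
\end{remark}

The two corollaries drawn in \cite{Kaptein} follow, with their unspecified multiplicative constants on \(\Delta\) and \(b\) equal to \(1\).

\begin{corollary}[Speed-up Bound]
Under the hypotheses of Theorem~\ref{thm:main}, \(f(n)/g(n)=O(2^{\Delta(n)})\).
\end{corollary}

\begin{proof}
Exponentiate \eqref{eq:main}.
\end{proof}

\begin{corollary}[Solvers versus Verifiers]
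Suppose that every solver for \(L\) takes time \(\Omega(f(n))\), and that \(L\) has an \(O(g(n))\)-time verifier with \(b(n)\)-bit certificates, where \(b\) is constructible as a gap. Then \(b(n)\ge\log(f(n)/g(n))-O(1)\).
\end{corollary}

\begin{proof}
A verifier with \(0\)-bit certificates, run on \(\varepsilon\), is a solver. Apply Theorem~\ref{thm:main} with \(b_1=0\) and \(b_2=b\).
\end{proof}

\section{Further Examples}
\label{sec:examples}

We now show what goes wrong when either condition on the gap is dropped.

\subsection{Equal Certificate Bounds}

\begin{example}[A Zero Gap]
Let \(L\) consist of the strings that contain a \(1\). Put \(b_1=b_2=0\), \(g(n)=n+1\) and \(f=2g\). One scan decides \(L\) in time \(O(g(n))\). Any verifier with \(0\)-bit certificates must distinguish \((0^{n-1}1,\varepsilon)\) from \((0^n,\varepsilon)\), so it reaches the last input symbol and takes time \(\Omega(n)=\Omega(f(n))\). All the printed hypotheses of \cite[Theorem~4.1]{Kaptein} hold with \(c=2\), but the conclusion reads \(0=\Omega(1)\).
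\end{example}

\subsection{Uncomputable Certificate Bounds}

Write \(\iop\) for the class of languages that agree with some language in \(\p\) on all strings of length \(n\), for infinitely many \(n\).

\begin{example}[A Positive Gap That No Machine Knows]
\label{ex:immune}
Suppose that there is a language \(L\in\np\setminus\iop\). Choose \(g(n)=(n+2)^k\), with \(k\ge1\), so that \(L\) has an \(O(g(n))\)-time verifier with \(g(n)\)-bit certificates. Let \(A\subseteq\mathbb N\) be an infinite set with no infinite decidable subset, such as the complement of Post's simple set \cite{Post}. Put
\[
  f=g^2,\qquad b_2=g,\qquad
  b_1(n)=\begin{cases} g(n)-1 & \text{if } n\in A,\\ 0 & \text{if } n\notin A.\end{cases}
\]
Then \(b_1<b_2\), and hypothesis~2 of Theorem~\ref{thm:main} holds.

For hypothesis~1, let \(W\) be any verifier for \(L\) with \(b_1(n)\)-bit certificates; exhaustive search shows that one exists. Let \(F\) be the decidable set of lengths \(n\) such that \(W(x,\varepsilon)\) halts within \(f(n)\) steps for every \(x\) of length \(n\). The language
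\[
  \{x : W \text{ accepts } (x,\varepsilon) \text{ within } f(|x|) \text{ steps}\}
\]
is in \(\p\), and it agrees with \(L\) at every length in \(F\setminus A\). So \(F\setminus A\) is finite. Then \(F\cap A\) is a decidable subset of \(A\), so it is finite too. Hence \(T_W(n)>f(n)\) for all large \(n\), as required.

Nevertheless, \(\Delta(n)=1\) on the infinite set \(A\), while \(\log(f(n)/g(n))\to\infty\). A proof of the trade-off for arbitrary functions \(b_1<b_2\) would therefore prove \(\np\subseteq\iop\).
\end{example}

\begin{remark}[Acceptance Time]
The obstacle in Example~\ref{ex:immune} is knowing when to stop searching. It disappears if a verifier is charged only on inputs \(x\in L\), and only for its fastest accepting run within the certificate bound. Under that measure, Theorem~\ref{thm:main} holds for arbitrary \(b_1\le b_2\).

To see this, let \(V\) have acceptance time at most \(Cg(n)\), with \(C\) an integer. Let \(U\) try all \(d\) with \(|d|\le Cg(n)\), shortest first as in Levin's search \cite{Levin}, and stop each call after \(Cg(n)\) steps. A fastest certificate for \(V\) can be truncated to at most \(Cg(n)\) bits, since no more are read. Split it as \(ud\) as before. Then \(U(x,u)\) accepts within \(2^{\Delta(n)+1}\) calls, each costing \(O(g(n))\), and the rest of the proof is unchanged.
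\end{remark}

\section{Comments}
\label{sec:comments}

For \(b_1=0\), the machine \(U(x,\varepsilon)\) is the textbook exhaustive-search solver. The general theorem needs nothing more than this special case does: the same search is run after a prefix that the machine is given.

The theorem limits what extra bits can achieve, and does not say that the limit is attained. Strassle and Subercaseaux \cite[Theorem~1]{SS} show that \(\mathsf{NTIME}(g)\subseteq\mathsf{DTIME}(2^{O(g/\sqrt{\log g})})\) for nondecreasing time-constructible \(g(n)\ge n\). For such \(g\), the hypotheses of Theorem~\ref{thm:main} force \(\log f=O(g/\sqrt{\log g})\), so \eqref{eq:main} is not tight when \(\Delta=\Theta(g)\). Our argument leaves open the question of tightness for much smaller gaps, such as \(\Delta(n)=\Theta(\log n)\).

\section{Declaration on the Use of Generative AI}

This note was written by Claude, an AI system.

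\begin{thebibliography}{99}

\bibitem{HS}
J.~Hartmanis, R.~E. Stearns, On the computational complexity of algorithms, Trans. Amer. Math. Soc. 117 (1965) 285--306.

\bibitem{Kaptein}
M.~Kaptein, A verifier hierarchy, arXiv:2507.23504 (2025).

\bibitem{KF}
C.~M.~R. Kintala, P.~C. Fischer, Refining nondeterminism in relativized polynomial-time bounded computations, SIAM J. Comput. 9 (1980) 46--53.

\bibitem{GLM}
J.~Goldsmith, M.~A. Levy, M.~Mundhenk, Limited nondeterminism, SIGACT News 27~(2) (1996) 20--29.

\bibitem{BG}
J.~F. Buss, J.~Goldsmith, Nondeterminism within P, SIAM J. Comput. 22 (1993) 560--572.

\bibitem{BKST}
G.~Blanc, C.~Koch, C.~Strassle, L.-Y. Tan, Computational-statistical tradeoffs from NP-hardness, arXiv:2507.13222 (2025).

\bibitem{SW1}
A.~Z. Salamon, M.~Wehar, Superlinear lower bounds based on ETH, in: Proc. STACS 2022; arXiv:2008.06805.

\bibitem{SW2}
A.~Z. Salamon, M.~Wehar, Effective guessing has unlikely consequences, arXiv:2111.02138 (2021).

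\bibitem{Post}
E.~L. Post, Recursively enumerable sets of positive integers and their decision problems, Bull. Amer. Math. Soc. 50 (1944) 284--316.

\bibitem{Levin}
L.~A. Levin, Universal sequential search problems, Problems Inform. Transmission 9 (1973) 265--266.

\bibitem{SS}
C.~Strassle, B.~Subercaseaux, Simulating nondeterministic Turing machines in subexponential deterministic time, arXiv:2611.11832 (2026).

\end{thebibliography}

\end{document}
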